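\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{\bf An Elementary Proof of the ODE and SDE Limits of Asynchronous Momentum SGD for Streaming PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous momentum stochastic gradient descent (Async-MSGD) remembers its past twice, through the momentum and through stale gradients. For streaming PCA, Liu, Li, Shi, Zhou and Zhao (2018) showed that its trajectory converges to an ODE as the step size $\eta$ vanishes, and that its fluctuations around the optimum converge to an SDE. Their argument rests on a priori estimates, tightness and the fixed-state-chain method. We replace these by one deterministic comparison lemma, proved by a short induction. The ODE limit, which is their main theorem, follows from this lemma and Doob's inequality, with an explicit error bound. The SDE limit follows from the same lemma and Donsker's theorem. On bounded time intervals both limits hold for all delays of mean $o(1/\eta)$, which is more than the original theorems allow and cannot be improved. A change of coordinates then shows that the fluctuations become stationary after a logarithmic time, under the original delay condition.
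\end{abstract}

\section{Introduction}

Large machine learning models are often trained by many workers that share one parameter vector. If the workers do not wait for each other, a gradient may reach the server several updates after the point where it was computed. Combined with the momentum of \citet{polyak}, this gives asynchronous momentum SGD (Async-MSGD),
\begin{align}\label{alg}
v_{k+1}=v_k+\mu(v_k-v_{k-1})+\eta\,G_k(v_{k-\tau_k}).
\end{align}
Here $G_k$ is a stochastic ascent direction, $\eta>0$ is the step size, $\mu\in[0,1)$ is the momentum parameter, and the nonnegative integer $\tau_k$ is the delay.

\citet{source} studied how $\mu$ and $\tau_k$ interact on the nonconvex problem of streaming PCA,
\begin{align}\label{pca}
\max_{\|v\|=1}\ v^\top\EE[XX^\top]v.
\end{align}
Their main theorem states that the trajectory converges weakly to the solution of an ODE when $\tau_k\lesssim(1-\mu)^2/\eta^{1-\gamma}$ for some $\gamma>0$. Their second theorem gives an Ornstein--Uhlenbeck limit around the optimum when $\tau_k\lesssim(1-\mu)^2/\eta^{1/2-\gamma}$. We know of no other proof of these theorems. The available techniques fall into three groups:

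{\bf (A)} \citet{source} first bound the iterates, and then approximate the momentum term by truncating a geometric series. Tightness gives a convergent subsequence. For the identification of its limit they refer to the martingale and fixed-state-chain arguments of \citet{msgd}, which build on \citet{kushner}.

{\bf (B)} A more direct technique follows an auxiliary sequence from which the momentum \citep{ghadimi,wang} or the delay \citep{mania} has been removed. The errors are still measured along the iterates. One therefore needs bounds on their increments, and a martingale structure that involves the delays. Since $G_k$ is cubic for \eqref{pca}, one also has to stop or truncate the process.

{\bf (C)} Without noise and delay, \eqref{alg} is a linear two-step method \citep{scieur}, so convergence follows from consistency and stability \citep{dahlquist}. In this setting \citet{kovachki} prove the ODE limit with an error bound, for objectives with bounded derivatives. Theirs is the closest work to ours in method.

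Delays have also been treated for decreasing step sizes, for example in the central limit theorem of \citet{duchi} and the stability theory of \citet{redder}. For a constant step size, the effort in (A) and (B) goes into controlling a process with a complicated memory. This suggests the following question:

\begin{center}
\emph{\textbf{Can the limits of Async-MSGD be established\\ without any prior estimate on its iterates?}}
\end{center}

They can. After summation, \eqref{alg} writes each iterate as a convex combination of the previous iterate and a sum of gradients. A convex combination cannot enlarge the largest error made so far, and neither can reading an older iterate. Hence the iterates stay close to \emph{any} path that nearly solves the summed recursion, and noise, momentum and delay need only be measured along that path. Choosing the ODE solution as the path proves the main theorem. Choosing a linear autoregression proves the SDE limit.

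The scheme of consistency and stability is the classical one of (C), and measuring the noise along the limiting path is familiar from the averaging principle \citep[Chapter 7]{freidlin}. Our contribution is a form of the stability estimate in which one induction handles the momentum, arbitrary delays and the boundedness of the iterates, and which is accurate enough for both limits. The complete proof of the main theorem is in Appendices \ref{pf-lem} and \ref{pf-ode}.

\medskip
\noindent{\bf Notations}: We write $\|\cdot\|$ for the Euclidean and operator norms, $v^{(i)}$ for the coordinates of $v$, and $e_1,\dots,e_d$ for the coordinate vectors. Let $\mathbb S=\{\|v\|=1\}$ and $\cB=\{\|v\|\le2\}$. A sum $\sum_{k<n}$ starts at $k=0$. The symbol $\Rightarrow$ denotes weak convergence, taken in the Skorokhod space on $[0,\infty)$ for processes, and $O_P$, $o_P$ are orders in probability as $\eta\to0$. The process $B_t$ is a standard Brownian motion of the appropriate dimension.

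\section{Async-MSGD and Stationary Points of Streaming PCA}

For problem \eqref{pca}, the direction in \eqref{alg} and its mean are
\[
G_k(v)=(I-vv^\top)X_kX_k^\top v,\qquad f(v)=\EE G_k(v)=\Sigma v-(v^\top\Sigma v)v,
\]
where $\Sigma=\EE[XX^\top]$. We run \eqref{alg} for $k\ge0$, with $v_k=v_0$ for $k\le0$. \citet{source} start counting at $k=1$; this shifts time by $\eta$ and changes none of the limits. We keep their spectral assumption, although the eigengap matters only for the long-time behavior.

\begin{assumption}
The eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$.
\end{assumption}

The recursion commutes with orthogonal changes of basis, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Then $f(e_j)=0$ for every $j$, and $\pm e_1$ are the optima. The Jacobian $A=Df(e_j)$ is diagonal, with
\[
A_{ii}=\lambda_i-\lambda_j\quad(i\ne j),\qquad A_{jj}=-2\lambda_j.
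\]
The noise at $e_j$ is $\xi_k=G_k(e_j)$. It has mean zero, and we call its covariance matrix $\Gamma$. For $i\neq j$ we have $\xi_k^{(i)}=X_k^{(i)}X_k^{(j)}$, so $\Gamma_{ii}=\alpha_{i,j}^2$ with $\alpha_{i,j}=(\EE[(X^{(i)}X^{(j)})^2])^{1/2}$.

\section{Convergence Analysis}\label{analysis}

We state the comparison lemma first, and then apply it globally and locally. The data satisfy the same condition as in \citet{source}.

\begin{assumption}
The vectors $X_0,X_1,\dots$ are independent copies of $X$, where $\EE X=0$ and $\|X\|\le C_d$.
\end{assumption}

With $\Sigma_k=X_kX_k^\top$ we have $DG_k(v)=\Sigma_k-(v^\top\Sigma_kv)I-2vv^\top\Sigma_k$. It follows that on $\cB$, the maps $G_k$ and $f$ are $L$-Lipschitz with $L=13C_d^2$. They are also bounded by $L$ there. Define
\[
h=\frac{\eta}{1-\mu},\qquad \tau=\sup_k\tau_k,\qquad V^\eta(t)=v_{\lfloor t/\eta\rfloor}.
\]
The delays may depend on $\eta$. Random delays are covered in Section \ref{random}.

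\subsection{Global Convergence}

Update \eqref{alg} says that $v_{k+1}-\mu v_k$ exceeds $v_k-\mu v_{k-1}$ by $\eta G_k(v_{k-\tau_k})$. Summing over $k<n$ gives
\begin{align}\label{summed}
v_n=\mu v_{n-1}+(1-\mu)\Big[v_0+h\sum_{k<n}G_k(v_{k-\tau_k})\Big].
\end{align}
The following lemma compares the iterates with an approximate solution of \eqref{summed}. It holds for every realization of the data and the delays.

\begin{lemma}\label{lem}
Let $(x_k)_{k\le N}$ satisfy $\|x_k\|\le3/2$, with $x_k=v_0$ for $k\le0$. Let $\rho=\rho_1+\rho_2+\rho_3$, where
\begin{gather*}
\rho_1=\max_{0\le n\le N}\Big\|x_n-x_0-h\sum_{k<n}G_k(x_k)\Big\|,\\
\rho_2=\frac{\mu}{1-\mu}\max_{n\le N}\|x_n-x_{n-1}\|,\qquad
\rho_3=Lh\sum_{k<N}\|x_k-x_{k-\tau_k}\|.
\end{gather*}
If $\rho e^{LhN}\le1/2$, then $\max_{n\le N}\|v_n-x_n\|\le\rho e^{LhN}$.
\end{lemma}

See Appendix \ref{pf-lem} for the proof. The three terms account for sampling, momentum and delay, respectively, and none of them involves an iterate beyond $v_0$. Our first choice of path comes from the ODE
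\begin{align}\label{ode}
\dot V=\frac1{1-\mu}\big[\Sigma V-(V^\top\Sigma V)V\big],\qquad V(0)=v_0\in\mathbb S.
\end{align}
Differentiation shows that its unique solution is $V(t)=e^{t\Sigma/(1-\mu)}v_0/\|e^{t\Sigma/(1-\mu)}v_0\|$. This solution stays on $\mathbb S$, and tends to $\pm e_1$ if $v_0^{(1)}\ne0$. Along a deterministic path the noise is a sum of independent vectors, and we obtain the main theorem.

\begin{theorem}\label{thm-ode}
Let $v_0\in\mathbb S$, $T>0$ and $\bar T=T/(1-\mu)$. Then
\begin{align}\label{bound}
\EE\min\Big\{\frac12,\ \sup_{t\le T}\|V^\eta(t)-V(t)\|\Big\}
\le e^{L\bar T}\Big[2L\sqrt{\bar Th}+\frac{Lh}{1-\mu}+L^2\bar Th(1+\tau)\Big].
\end{align}
In particular, if $\mu$ is fixed and $\eta\tau\to0$ as $\eta\to0$, then $V^\eta\to V$ in probability, uniformly on bounded intervals, and hence $V^\eta\Rightarrow V$.
\end{theorem}

See Appendix \ref{pf-ode} for the proof. The original hypothesis $\tau_k\asymp(1-\mu)^2/(\lambda_1\eta^{1-\gamma})$, $\gamma\in(0,1]$, gives $\eta\tau=O(\eta^\gamma)$. Theorem \ref{thm-ode} therefore contains the main theorem of \citet{source}. It also gives the rate $O(\eta^{1/2}+\eta^\gamma)$ and needs no subsequences.

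The tradeoff between momentum and asynchrony is visible in \eqref{bound}. To follow a given arc of the flow, that is, for a given $\bar T$, the delay costs a multiple of $h\tau=\eta\tau/(1-\mu)$. A larger momentum thus leaves room for a smaller delay.

\begin{remark}\label{sharp}
The condition $\eta\tau\to0$ cannot be relaxed. Take a constant delay with $\eta\tau\to c>0$, and let $v_0$ not be an eigenvector. The first $\tau$ gradients are all computed at $v_0$. By \eqref{summed} and the law of large numbers, $V^\eta(t)\to v_0+tf(v_0)/(1-\mu)$ for $0<t<c$. This point is not on $\mathbb S$, because $f(v_0)$ is nonzero and orthogonal to $v_0$.
\end{remark}

\subsection{Local Algorithmic Dynamics}

Near a stationary point $e_j$ the motion takes place on the scale $\sqrt\eta$, so we study
\[
U^\eta(t)=(V^\eta(t)-e_j)/\sqrt\eta.
\]
We use the three phases distinguished by \citet{source}.

\medskip
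\noindent{\bf $\bullet$ Phase III: Near the Optimum}. Our second choice of path is $x_k=e_j+\sqrt\eta\,w_k$, where
\begin{align}\label{ar}
w_{k+1}=(I+hA)w_k+\frac{h}{\sqrt\eta}\,\xi_k.
\end{align}
This recursion uses the same data as the algorithm, but it is linear and has no momentum or delay. For this path $\rho=o_P(\sqrt\eta)$. The argument does not depend on $j$, so we state the result for all stationary points at once.

\begin{theorem}\label{thm-sde}
Fix $\mu$ and $j$, and suppose $\eta\tau\to0$. Suppose also that $U^\eta(0)$ is independent of the data and $U^\eta(0)\Rightarrow u_0$. Then $U^\eta\Rightarrow U$, where
\begin{align}\label{sde}
dU=\frac1{1-\mu}\big(AU\,dt+\Gamma^{1/2}dB_t\big),\qquad U(0)=u_0\ \text{independent of }B.
\end{align}
In particular, each coordinate $i\ne j$ converges weakly to a solution of
\begin{align}\label{sde-i}
dU^{(i)}=\frac{\lambda_i-\lambda_j}{1-\mu}U^{(i)}dt+\frac{\alpha_{i,j}}{1-\mu}dB_t.
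\end{align}
\end{theorem}

See Appendix \ref{pf-sde} for the proof. For $j=1$, equation \eqref{sde-i} is the SDE of \citet{source}, who assume $\tau=O(\eta^{\gamma-1/2})$. They bound the displacement during a delay by the sum of the step lengths. That bound ignores the cancellation between noisy steps, which $\rho_3$ retains. On the other hand, the delay of Remark \ref{sharp} with $v_0=e_j$ gives a limit without drift on $[0,c)$, so $\eta\tau\to0$ is again the right condition.

For $j=1$ the matrix $A$ is negative definite, and \eqref{sde} has a unique invariant law $\pi$. It is the centered Gaussian law with covariance entries
\begin{align}\label{cov}
\frac{\Gamma_{il}}{(1-\mu)\,|A_{ii}+A_{ll}|}.
\end{align}
\citet{source} describe their limit as stationary, without specifying an initial condition or a time shift. One of the two is needed, since $v_0=e_1$ gives $U^\eta(0)=0$. Theorem \ref{thm-sde} with $u_0\sim\pi$ covers the first reading. The next theorem covers the second.

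\medskip
\noindent{\bf $\bullet$ Phase II: From a Distant Start to the Optimum}. Reaching the scale $\sqrt\eta$ from a fixed $v_0$ takes a time of order $\log(1/\eta)$, over which the factor $e^{L\bar T}$ is too large. For this step only, we use the auxiliary sequence of (B) and a stopping time. The argument is short because the ODE becomes exactly linear in suitable coordinates. These are the ratios $v^{(i)}/v^{(1)}$, which are standard for Oja's iteration \citep[see][]{li}, together with one radial coordinate.

\begin{theorem}\label{thm-stat}
Fix $\mu$ and $v_0\in\mathbb S$ with $v_0^{(1)}>0$. Let $j=1$ and $\tau=o(\eta^{-1/2})$. Let $t_\eta$ be multiples of $\eta$ such that
\[
t_\eta-\frac{1-\mu}{2(\lambda_1-\lambda_2)}\log\frac1\eta\to\infty\qquad\text{and}\qquad t_\eta=o(\eta^{-1/2}).
\]
Then $U^\eta(t_\eta+\cdot)$ converges weakly to the stationary solution of \eqref{sde}.
\end{theorem}

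See Appendix \ref{pf-stat} for the proof. The delay condition includes the original one for every $\gamma\in(0,1/2]$. If $v_0^{(1)}<0$, the same result holds around $-e_1$ by symmetry.

\medskip
\noindent{\bf $\bullet$ Phase I: Leaving a Saddle Point}. Theorem \ref{thm-sde} with $j\ne1$ shows that the iterates leave every neighborhood of $e_j$ of radius $O(\sqrt\eta)$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-sde}, let $i\ne j$ and $\alpha_{i,j}>0$. Then for every $R>0$,
\[
\lim_{\eta\to0}\PP\Big(\sup_{t\ge0}|U^{\eta,(i)}(t)|\le R\Big)=0.
\]
\end{corollary}

See Appendix \ref{pf-cor} for the proof. The escape theorem of \citet{source} asserts that this probability stays below some $1-\delta$. The condition $\alpha_{i,j}>0$ is implicit there and cannot be dropped. Indeed, if $X$ always lies on a coordinate axis, then $G_k(e_j)=0$ and an iterate started at $e_j$ never moves.

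\section{Extension to Unbounded Random Delay}\label{random}

Now let the delays be random, and redefine
\[
\tau=\sup_k\EE\tau_k.
\]
Theorems \ref{thm-ode} and \ref{thm-sde} and Corollary \ref{cor} hold as stated, however the delays depend on each other and on the i.i.d.\ sequence $(X_k)$. The reason is that the delays enter only through $\rho_3$, which we bound using the sum of the $\tau_k$. Theorem \ref{thm-stat} holds as stated provided that each $X_k$ is independent of $(X_l,\tau_l)_{l<k}$. The proofs in the appendix are written in this generality, so they also cover the moment conditions in Section 4 of \citet{source}.

\section{Open Questions}

Our analysis leaves three points unresolved:

{\bf (A)} Theorem \ref{thm-sde} allows $\tau=o(1/\eta)$, whereas Theorem \ref{thm-stat} requires $\tau=o(\eta^{-1/2})$. We have not determined how long the algorithm needs to become stationary for delays in between.

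{\bf (B)} Theorem \ref{thm-stat} keeps $v_0^{(1)}$ fixed. We do not treat the passage that starts from $v_0^{(1)}\asymp\sqrt\eta$, nor do we rederive the running-time estimates that \citet{source} read off from the limiting equations.

{\bf (C)} Lemma \ref{lem} uses only the local Lipschitz property of $G_k$, so it applies beyond PCA. It does need a constant momentum parameter. We do not know an equally short argument for adaptive methods.

\appendix
\section{Proof of the main results}

\subsection{Proof of Lemma \ref{lem}}\label{pf-lem}

\begin{proof}
We have the identity $x_n=\mu x_{n-1}+(1-\mu)\big[x_n+\frac{\mu}{1-\mu}(x_n-x_{n-1})\big]$. By the definition of $\rho$, it follows that for $1\le n\le N$,
\[
x_n=\mu x_{n-1}+(1-\mu)\Big[v_0+h\sum_{k<n}G_k(x_{k-\tau_k})+\varepsilon_n\Big],\qquad\|\varepsilon_n\|\le\rho.
\]
Let $q=1+Lh$. We show by induction that $\|v_n-x_n\|\le\rho q^n$ for $n\le N$, which suffices since $q^n\le e^{LhN}$. This is trivial for $n\le0$. Suppose it holds at all indices below $n$. At these indices the error is at most $1/2$, so both sequences lie in $\cB$. Subtracting the last display from \eqref{summed} gives
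\[
\|v_n-x_n\|\le\mu\rho q^{n-1}+(1-\mu)\Big[\rho+Lh\sum_{k<n}\rho q^k\Big]=\mu\rho q^{n-1}+(1-\mu)\rho q^n\le\rho q^n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-ode}}\label{pf-ode}

We use Doob's inequality: square integrable martingale differences $m_k$ in $\RR^d$ satisfy
\[
\EE\max_{n\le N}\Big\|\sum_{k<n}m_k\Big\|\le2\Big(\sum_{k<N}\EE\|m_k\|^2\Big)^{1/2}.
\]

\begin{proof}
Let $N=\lfloor T/\eta\rfloor$, so that $Nh\le\bar T$, and take $x_k=V(k\eta)$ for $k\ge0$. Since $V$ stays on $\mathbb S$, it moves by at most $Lh$ in time $\eta$. Hence
\[
\rho_2\le\frac{\mu Lh}{1-\mu},\qquad\EE\rho_3\le L^2h^2\sum_{k<N}\EE\tau_k\le L^2\bar Th\tau.
\]
For the same reason, integrating \eqref{ode} over one step gives $\|x_{k+1}-x_k-hf(x_k)\|\le L^2h^2$. The vectors $G_k(x_k)-f(x_k)$ are independent and centered, with second moment at most $L^2$. By Doob's inequality,
\[
\EE\rho_1\le NL^2h^2+2Lh\sqrt N\le L^2\bar Th+2L\sqrt{\bar Th}.
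\]
Finally, $\min\{1/2,\max_{n\le N}\|v_n-x_n\|\}\le\rho e^{L\bar T}$. This is Lemma \ref{lem} if the right side is at most $1/2$, and is trivial otherwise. Taking expectations, and adding $Lh$ for the motion of $V$ between grid points, gives \eqref{bound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sde}}\label{pf-sde}

From here on we fix $T>0$ and keep $N=\lfloor T/\eta\rfloor$. We take $\eta$ small, and $C$ denotes constants that do not depend on $\eta$ or on the time index. We use the continuous mapping theorem and Donsker's theorem \citep{billingsley}: centered i.i.d.\ vectors $\xi_k$ with covariance $\Gamma$ satisfy $\sqrt\eta\sum_{k<\lfloor t/\eta\rfloor}\xi_k\Rightarrow\Gamma^{1/2}B_t$ as processes.

\begin{proof}
\emph{Step 1: the linear recursion.} Run \eqref{ar} from $w_0=U^\eta(0)$, and put $W^\eta(t)=w_{\lfloor t/\eta\rfloor}$. Then
\[
W^\eta(t)=Z^\eta(t)+\frac1{1-\mu}\int_0^{\eta\lfloor t/\eta\rfloor}AW^\eta(s)\,ds,\qquad
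Z^\eta(t)=w_0+\frac{\sqrt\eta}{1-\mu}\sum_{k<\lfloor t/\eta\rfloor}\xi_k.
\]
Donsker's theorem gives $Z^\eta\Rightarrow u_0+\Gamma^{1/2}B/(1-\mu)$. By Gr\"onwall's inequality, $M=\max_{0\le k\le N}\|w_k\|$ is $O_P(1)$. The upper limit of the integral can thus be replaced by $t$, at the cost of changing $Z^\eta$ by $O_P(\eta)$. By Gr\"onwall's inequality again, the solution of the resulting linear equation depends continuously on $Z^\eta$, uniformly on bounded intervals. Hence $W^\eta\Rightarrow U$.

\emph{Step 2: comparison.} Set $w_k=w_0$ for $k<0$ and $x_k=e_j+\sqrt\eta\,w_k$. With probability tending to one, $\|x_k\|\le3/2$ for all $k\le N$. It suffices to show $\rho=o_P(\sqrt\eta)$, since Lemma \ref{lem} then gives $\sup_{t\le T}\|U^\eta(t)-W^\eta(t)\|=o_P(1)$.

The matrices $A_k=DG_k(e_j)$ are i.i.d.\ and bounded, with mean $A$. We have
\[
x_{k+1}-x_k=h(\xi_k+\sqrt\eta Aw_k),\qquad G_k(x_k)=\xi_k+\sqrt\eta A_kw_k+O(\eta M^2),
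\]
by \eqref{ar} and Taylor's formula on $\cB$. Therefore
\[
\frac{\rho_1}{\sqrt\eta}\le\max_{n\le N}\Big\|h\sum_{k<n}(A_k-A)w_k\Big\|+C\sqrt\eta M^2.
\]
Condition on $w_0$. Then \eqref{ar} gives $\EE\|w_{k+1}\|^2\le(1+Lh)^2\EE\|w_k\|^2+C\eta$, so $\EE\|w_k\|^2\le C(1+\|w_0\|^2)$ for $k\le N$. The vectors $(A_k-A)w_k$ are martingale differences. By Doob's inequality, the maximum above has conditional mean at most $C\sqrt\eta\,(1+\|w_0\|)$. Thus $\rho_1=O_P(\eta)$.

For the other two terms, put $\delta=\sqrt{\eta(1+\tau)}\to0$ and
\[
\omega=\max\{\|w_k-w_l\|:\ k,l\le N,\ \eta|k-l|\le\delta\}.
\]
Since $W^\eta$ converges weakly to a continuous process, $\omega=o_P(1)$. Separating the cases $\eta\tau_k\le\delta$ and $\eta\tau_k>\delta$ gives $\|w_k-w_{k-\tau_k}\|\le\omega+2M\eta\tau_k/\delta$. Hence
\[
\frac{\rho_2+\rho_3}{\sqrt\eta}\le C\omega+2LM\sum_{k<N}\frac{h\eta\tau_k}{\delta}.
\]
The last sum has mean at most $\bar T\delta$, so the right side is $o_P(1)$.
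\end{proof}

\subsection{Proof of Theorem \ref{thm-stat}}\label{pf-stat}

\begin{proof}
\emph{Step 1: linearizing coordinates.} On the half-space $v^{(1)}>0$, define
\[
\Phi(v)=\Big(\frac{\|v\|^2-1}{2(v^{(1)})^2},\frac{v^{(2)}}{v^{(1)}},\dots,\frac{v^{(d)}}{v^{(1)}}\Big),
\quad\text{with inverse}\quad
\Phi^{-1}(y)=\frac{(1,y^{(2)},\dots,y^{(d)})}{\sqrt{1-2y^{(1)}+\sum_{i\ge2}(y^{(i)})^2}}.
\]
Along $\dot v=f(v)$, the coordinate $v^{(i)}$ grows at the relative rate $\lambda_i-v^\top\Sigma v$, and $\|v\|^2-1$ at the relative rate $-2v^\top\Sigma v$. The nonlinear terms cancel in $\Phi$, and we have
\[
D\Phi(v)f(v)=A\Phi(v),\qquad\Phi(e_1)=0,\qquad D\Phi(e_1)=I.
\]
Let $P=I+hA$, so that $\|P\|=1-c\eta$ with $c=(\lambda_1-\lambda_2)/(1-\mu)$. Let $y_0=\Phi(v_0)$ and
\[
K=\{y:\ |y^{(1)}|\le1/4,\ \|y\|\le\|y_0\|+1\}.
\]
Since $y_0^{(1)}=0$, the set $K$ contains the closed ball of radius $1/4$ around every $P^ky_0$. The set $\Phi^{-1}(K)$ is a compact subset of the half-space. It lies in $\cB$, because its points satisfy $(v^{(1)})^2\le2$ and $\|v\|^2=1+2y^{(1)}(v^{(1)})^2\le2$.

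\emph{Step 2: the algorithm in these coordinates.} Let $z_n$ be the bracket in \eqref{summed}. Then
\[
z_{k+1}=z_k+hG_k(v_{k-\tau_k}),\qquad z_k-v_k=\frac{\mu}{1-\mu}(v_k-v_{k-1}).
\]
Let $\sigma$ be the first $k$ with $z_k\notin\Phi^{-1}(K)$. Before $\sigma$, the iterates lie in $\cB$ by \eqref{summed} and convexity. Their steps then have length at most $Lh$, by \eqref{alg} and induction. So for $k<\sigma$ we have $\|z_k-v_k\|\le C\eta$ and $\|z_k-v_{k-\tau_k}\|\le C\eta(1+\tau_k)$. Taylor's formula gives
\[
\Phi(z_{k+1})=P\Phi(z_k)+h\xi_k+hm_k+r_k,\qquad m_k=D\Phi(z_k)\big[G_k(z_k)-f(z_k)\big]-\xi_k,
\]
with $\|r_k\|\le C\eta^2(1+\tau_k)$. Put $m_k=r_k=0$ for $k\ge\sigma$. Run \eqref{ar} from $w_0=0$, and define
\[
a_0=0,\qquad a_{k+1}=Pa_k+hm_k+r_k,\qquad y_k=P^ky_0+\sqrt\eta\,w_k+a_k.
\]
Then $y_k=\Phi(z_k)$ for $k\le\sigma$. The $m_k$ are martingale differences, since $z_k$ and the event $\{k<\sigma\}$ are determined by $(X_l,\tau_l)_{l<k}$. For $k<\sigma$, the vector $m_k$ is a $C$-Lipschitz function of $y_k\in K$ that vanishes at $0$. Hence $\|m_k\|\le C\min\{1,\|y_k\|\}$ for all $k$.

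\emph{Step 3: the remainder.} Unrolling the recursion for $a_n$ and using the orthogonality of the $m_k$ gives
\begin{align}\label{one}
\EE\|a_n\|\le h\Big(\sum_{k<n}(1-c\eta)^{2(n-1-k)}\EE\|m_k\|^2\Big)^{1/2}+C\eta(1+\tau).
\end{align}
On a window $J=\{n,\dots,n+N\}$, summing $a_{k+1}-a_k=hAa_k+hm_k+r_k$ and applying Doob's inequality gives
\begin{align}\label{window}
\EE\max_{k\in J}\|a_k\|\le C\max_{k\in J}\EE\|a_k\|+C\sqrt\eta\,\max_{k\in J}\big(\EE\|m_k\|^2\big)^{1/2}+C\eta(1+\tau).
\end{align}
Here $\eta(1+\tau)=o(\sqrt\eta)$. The same two bounds hold for $\sqrt\eta\,w_k$, with $\xi_k$ in place of $m_k$. Since $m_k$ and $\xi_k$ are bounded, every window satisfies
\begin{align}\label{crude}
\EE\max_{k\in J}\|y_k-P^ky_0\|\le C\sqrt\eta.
\end{align}
Let $J_*$ be the window that starts at $t_\eta/\eta$. We draw two conclusions from \eqref{crude}.

First, $\|y_\sigma-P^\sigma y_0\|>1/4$ whenever $\sigma<\infty$, and $O(t_\eta)$ windows cover all indices up to the end of $J_*$. By Markov's inequality, $\PP(\sigma\le\max J_*)\le Ct_\eta\sqrt\eta\to0$.

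Second, $\EE\|m_k\|^2\le C\,\EE\|y_k\|\le C[(1-c\eta)^k+\sqrt\eta]$. The first term in \eqref{one} is then at most $C\sqrt\eta\,[(1-c\eta)^n+\sqrt\eta]^{1/2}$. As $t_\eta\to\infty$, inequality \eqref{window} now gives $\EE\max_{k\in J_*}\|a_k\|=o(\sqrt\eta)$.

\emph{Step 4: conclusion.} On $J_*$ we have $\|P^ky_0\|\le Ce^{-ct_\eta}=o(\sqrt\eta)$, by the choice of $t_\eta$. For $k<\sigma$ we have $v_k=\Phi^{-1}(y_k)+O(\eta)=e_1+y_k+O(\|y_k\|^2+\eta)$. Together with Step 3, this gives
\[
\max_{k\in J_*}\big\|(v_k-e_1)/\sqrt\eta-w_k\big\|=o_P(1).
\]
For $n=t_\eta/\eta$, the vector $w_n$ is a sum of independent centered terms of size $O(\sqrt\eta)$. Its covariance $(h^2/\eta)\sum_{k<n}P^k\Gamma P^k$ is a geometric series in each entry, and converges to \eqref{cov}. By Lindeberg's central limit theorem, $w_n\Rightarrow\pi$. Since $w_n$ is independent of $\xi_n,\xi_{n+1},\dots$, Step 1 of Appendix \ref{pf-sde} shows that $t\mapsto w_{n+\lfloor t/\eta\rfloor}$ converges weakly to the solution of \eqref{sde} with initial law $\pi$.
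\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pf-cor}

\begin{proof}
By \eqref{sde-i}, the law of $U^{(i)}(l+1)$ given the path up to time $l$ is Gaussian, with a fixed positive variance. It therefore gives $[-R,R]$ a mass of at most some constant $p<1$. By Theorem \ref{thm-sde}, for every integer $n\ge1$,
\[
\limsup_{\eta\to0}\PP\Big(\sup_{t\ge0}|U^{\eta,(i)}(t)|\le R\Big)\le\PP\big(|U^{(i)}(l)|\le R\text{ for }l=1,\dots,n\big)\le p^n.
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
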